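# Numbers and Sizes of Markov Equivalence Classes of Directed Acyclic Graphs at Every Edge Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational data determine a directed acyclic graph (DAG) only up to Markov equivalence, and the size of the class measures the causal ambiguity that remains. Experiments suggest that sparse classes are exponentially large, that half-complete classes are small, and that the size falls steadily in between.

We determine the average and the typical size of the classes with $p$ vertices and $n$ edges for every growth rate of $n$. When the edge density tends to $\alpha\in(0,1)$, the size has a limit law and its average tends to an explicit function $A(\alpha)$. This gives an asymptotic formula for the number of classes. When the density tends to zero or one, we find the leading terms of the logarithms of both sizes, with exact constants. We also prove that $A'(1/2)>0$, so the average size starts to rise again before the graph is half complete.

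**Keywords:** Directed acyclic graphs; Markov equivalence class; Asymptotic enumeration; Size distribution; Edge density

## 1. Introduction

A causal DAG can generally be learned from observations only up to its Markov equivalence class. The number of DAGs in that class enters the design of interventions (He and Geng, 2008), the estimation of causal effects (Maathuis et al., 2009), and the comparison of search spaces for structure learning (Chickering, 2002).

The size of one given class is now well understood. He, Jia and Yu (2015) compute it by partitioning the class into rooted sub-classes, He and Yu (2016) give formulas for nearly complete undirected graphs, and Wienöbst et al. (2023) give a polynomial-time algorithm.

Less is known about how large classes usually are. Gillispie and Perlman (2002) enumerate the classes with up to ten vertices and find an average size near 3.7. He, Jia and Yu (2015) sample classes with many more vertices and make three observations: most classes are half complete and small; sparse classes grow exponentially with the number of vertices; and below half density, denser classes are smaller.

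Schmid and Sly (2022) prove that the average over all classes converges, without identifying the limit. Katz et al. (2019) study DAGs with a fixed vertex order and independent edges. For sparse random DAGs with edge parameter $\alpha$, Jahn et al. (2025) prove that the logarithm of the class size is at least of order $\alpha^{-1}/\log^2\alpha^{-1}$. None of these results determines the size as a function of the number of edges.

This paper determines that function asymptotically, from one edge to the complete graph. Table 1 summarizes the results.

**Table 1:** Leading terms for classes with $p$ vertices, $n$ edges and $k=N-n$ missing edges, where $N=\binom p2$. The decimals approximate constants defined in Section 3.

| Range | Log of the average size | Log of the typical size |
|---|---|---|
| $n\ll p$ | $n\log2$ | $n\log 2$ |
| $n\sim rp$ | explicit multiple of $p$ | explicit multiple of $p$ |
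| $p\ll n\ll N$ | $0.081\,N/n$ | $0.056\,N/n$ |
| $n\sim\alpha N$ | $\log A(\alpha)$ | converges in distribution |
| $p\ll k\ll N$ | $0.32\,N/k$ | $0.16\,N/k$ |
| $k\sim rp$ | explicit multiple of $p$ | explicit multiple of $p$ |
| $k\ll p$ | $p\log\frac p{k+1}$ | $p\log\frac p{k+1}$ |

Several of our tools come from earlier work. At fixed density we combine rooted sub-classes, extended to cliques as in Wienöbst et al. (2023), with the inclusion–exclusion of Robinson (1973) and the DAG asymptotics of Bender et al. (1986). Elsewhere we use a queue encoding and a tilted random walk, of the kind used to count connected graphs (Spencer, 1997; van der Hofstad and Spencer, 2006). The idea that reversible edges lie near the sources appears in Schmid and Sly (2022) and Jahn et al. (2025).

Section 2 reviews the facts we need. Section 3 states the results, and Section 4 compares them with the experiments. Section 5 concludes, and the Appendix contains the proofs.

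## 2. Markov Equivalence Classes

All graphs are labelled. A *source* has no parents, and a vertex set is *ancestral* if it contains the parents of its members. Two DAGs are Markov equivalent exactly when their skeletons and v-structures agree (Verma and Pearl, 1990). The acyclic orientations without v-structures of an undirected and connected chordal graph (UCCG) form one class, which we call the class of that UCCG.

A set of DAGs is a *product family* if it has the following form. The vertices are divided into parts that induce UCCGs. Edges between parts have fixed directions, and the vertices of a part have the same parents outside it. Each part is oriented freely within its own class.

**Lemma 1 (Andersson et al., 1997; He, Jia and Yu, 2015)** *Every Markov equivalence class is a product family, whose parts are its chain components. Each DAG in the class of a UCCG has exactly one source, called its root. The DAGs with root $v$ form a product family with $\{v\}$ as a part.*

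An edge $u\to v$ is *covered* if $\mathrm{pa}(v)=\mathrm{pa}(u)\cup\{u\}$.

**Lemma 2 (Chickering, 1995)** *Two DAGs are equivalent if and only if a sequence of covered edge reversals transforms one into the other.*

Define
$$Z_\theta(p,n)=\sum_{\mathcal C}\mathrm{Size}(\mathcal C)^\theta,$$
where the sum is over classes with $p$ vertices and $n$ edges. Thus $Z_0$ counts classes and $Z_1$ counts DAGs. Let $S$ be the size of a uniformly chosen class, and let $\bar S=Z_1/Z_0$ be its average. Limits are taken as $p\to\infty$. A statement $\log S\sim x$ means that $(\log S)/x\to1$ in probability.

For $\alpha\in(0,1)$, put $q=1-\alpha$, $w=\alpha/q$, and
$$a_m=\frac{q^{\binom m2}}{m!}\sum_iZ_1(m,i)w^i,\qquad e_m=\frac{q^{\binom m2}}{m!}\sum_iZ_0(m,i)w^i,\qquad F(z)=\sum_{s\ge0}q^{\binom s2}\frac{(-z)^s}{s!}.$$

**Lemma 3 (Robinson, 1973; Bender et al., 1986)** *We have $\sum_m a_mz^m=1/F(z)$. The least positive zero $\rho=\rho(\alpha)$ of $F$ is simple and depends smoothly on $\alpha$. There is an explicit positive continuous function $\chi$ such that*
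$$Z_1(p,n)\sim\chi(n/N)\,p!\binom Nn\rho(n/N)^{-p},$$
*uniformly for $n/N$ in compact subsets of $(0,1)$.*

## 3. The Size of a Class with a Given Number of Edges

We treat fixed densities in Section 3.1, densities tending to one in Section 3.2, and densities tending to zero in Section 3.3.

### 3.1 Classes of Fixed Density

With $\pi$ ranging over the set partitions of $\{1,\dots,s\}$, define
$$\varphi_{j,s}=q^{\binom s2}\sum_\pi\prod_{B\in\pi}w^{\binom{|B|}2}\big(\alpha^{|B|}+q^{|B|}\big)^j,\qquad F_j(z)=\sum_{s\ge0}\varphi_{j,s}\frac{(-z)^s}{s!}.$$
The following identity determines the $e_j$ recursively.

**Lemma 4** *As formal power series, $\sum_{j\ge0}e_jz^jF_j(z)=1$.*

For large $j$, the series $F_j$ is exponentially close to $F$. This allows us to compare classes with DAGs.

**Theorem 5** *If $n/N\to\alpha\in(0,1)$, then $S$ converges in distribution and $\bar S\to A(\alpha)<\infty$, where*
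$$\frac1{A(\alpha)}=1-\sum_{j\ge0}e_j\rho^jF_j(\rho).\tag{1}$$
*The $j$th term is $O((\alpha^2+q^2)^j)$, and $A$ is continuously differentiable. The number of classes satisfies*
$$Z_0(p,n)\sim\frac{\chi(\alpha)}{A(\alpha)}\,p!\binom Nn\rho(n/N)^{-p}.$$

The series shows that the average size is not monotone below half density.

**Theorem 6** *We have $A'(1/2)>0$.*

Theorem 5 also gives the edge distribution. Let $\beta\approx0.3188$ be the value of $-d\log\rho/d\log w$ at $\alpha=1/2$.

**Corollary 7** *In a class chosen uniformly among all classes with $p$ vertices, the number of edges is asymptotically normal with mean $N/2+\beta p$ and variance $p^2/8$.*

### 3.2 Nearly Complete Classes

Near the complete graph, the size comes from runs of consecutive vertices that are adjacent to all earlier vertices. For $u>0$, define $\lambda=\lambda(u)>0$ by $\lambda e^\lambda=1/(e^u-1)$. Let $\mathrm{Po}(\lambda)$ be a Poisson variable with mean $\lambda$, and put
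$$I_1(\tau)=\int_0^\tau\log(\lambda+e^{-\lambda})\,du,\qquad I_2(\tau)=\int_0^\tau\frac{E\log(\mathrm{Po}(\lambda)!)}{1+\lambda}\,du,$$
$$I_3(\tau)=\int_0^\tau\frac{u\,du}{(1+\lambda)(1-e^{-u})}.$$
The continuous function $I_3(\tau)/\tau$ tends to $0$ as $\tau\to0$ and to $\infty$ as $\tau\to\infty$.

**Theorem 8** *Suppose that $k=N-n=o(N)$.*

1. *If $k/p\to\infty$, then $\log\bar S\sim I_1(\infty)N/k$ and $\log S\sim I_2(\infty)N/k$.*
2. *If $k/p\to r\in(0,\infty)$ and $\tau>0$ solves $I_3(\tau)=r\tau$, then*
$$\frac{\log\bar S}p\to\frac{I_1(\tau)}\tau-r\log\frac{2r}\tau+r-\frac\tau2,\qquad \log S\sim\frac{I_2(\tau)}\tau\,p.$$
3. *If $k=o(p)$, then $\log\bar S$ and $\log S$ are both asymptotic to $p\log(p/(k+1))$.*

### 3.3 Sparse Classes

At low density, the size comes from undirected trees that have no incoming edges. Let $x_0\approx0.7968$ be the positive solution of $1-x=e^{-2x}$, and let $x_1=1$. Given $\theta\in\{0,1\}$ and $\tau>0$, put $x=\min(\tau,x_\theta)$, and let $\xi$ be the least positive solution of
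$$\xi e^x=x+(1-\theta)\xi^2.\tag{2}$$
Define
$$f_\theta(\tau)=\log\frac\tau\xi+\frac{(\tau-x)^2+(1-\theta)\xi^2}{2\tau},$$
$$r_\theta(\tau)=1+\frac\tau2+\frac{2(x-1)\xi e^x-x^2+(1-\theta)\xi^2}{2\tau},$$
$$\mu(\xi)=\sum_{m\ge2}\frac{m^{m-2}}{m!}(\xi e^{-\xi})^m\log m.$$
Each $r_\theta$ is continuous, tends to $0$ as $\tau\to0$, and tends to $\infty$ as $\tau\to\infty$.

**Theorem 9** *Suppose that $1\le n=o(N)$.*

1. *If $n/p\to\infty$, then $\log\bar S\sim\frac12x_0(1-x_0)N/n$ and $\log S\sim\mu(e^{-x_0})N/n$.*
2. *If $n/p\to r\in(0,\infty)$ and $r_\theta(\tau_\theta)=r$, then*
$$\log Z_\theta(p,n)=n\log(p/\tau_\theta)+pf_\theta(\tau_\theta)+o(p)\qquad(\theta=0,1).$$
*Moreover, $\log S\sim p\,\mu(\xi)/\tau_0$, where $\xi$ corresponds to $\theta=0$ and $\tau=\tau_0$.*
3. *If $n=o(p)$, then $\log\bar S$ and $\log S$ are both asymptotic to $n\log2$.*

The function $f_1$ concerns DAGs alone. It agrees with the probability of acyclicity found by Dovgal et al. (2024).

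## 4. Numerical Results

We now return to the three observations of He, Jia and Yu (2015).

**Most classes are half complete and small.** Theorem 5 and Corollary 7 confirm this. Summing (1) gives $A(1/2)\approx3.74$, compared with the exact average $3.731$ for ten vertices. The edge distribution is centred near $p^2/4+0.069p$.

**Sparse classes grow exponentially.** For $r\ge0.873$, Theorem 9 gives
$$\frac{\log S}{p}\approx\frac{0.0557}{r-1+\sqrt{(r-1)^2+0.8381}}.$$
At $r=1.2$, $1.5$, $3$ and $5$, the ratios used in their experiments, the rates are $0.049$, $0.036$, $0.013$ and $0.0069$.

**Denser classes are smaller.** The leading term of $\log S$ does decrease from $0.873p$ edges throughout the range $n=o(N)$. By Theorem 6, however, the limiting average size increases on an interval of densities ending at $1/2$.

Our results also apply to a uniformly chosen DAG with $n$ edges, since its class has size at least $\varepsilon\bar S$ with probability at least $1-\varepsilon$. This gives a counterpart of the bound of Jahn et al. (2025) with no logarithmic loss.

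## 5. Conclusions

We have found the average and the typical size of a Markov equivalence class at every edge density. Among graphs with a growing number of edges, sizes stay bounded in probability exactly when the density stays away from zero and one. Trees account for their growth at one end, and cliques at the other.

The curve $A$ diverges at both ends and has a local minimum below $1/2$. We have not proved that this minimum is unique. At densities tending to zero or one, we have not determined the lower-order terms or the fluctuations of $\log S$.

## Appendix A. Proofs

Positive constants $c,C$ may depend on fixed parameters but not on $p$. For a DAG, Size means the size of its class. Let $P_w$ be the law on DAGs with $p$ vertices that is proportional to $w^{\text{edges}}$. We use three tools throughout.

*The queue order.* List the $s$ sources of a DAG by label. At step $j=1,2,\dots$, append by label the unlisted vertices whose parents all lie among the first $j$ listed vertices. Let $X_j$ be the number appended, and put $Q_j=s+X_1+\dots+X_j-j$. The resulting sequence is *admissible*, meaning that $Q_j\ge1$ for $0\le j<p$ and $Q_p=0$.

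Each admissible sequence has $p!/(s!\prod_j X_j!)$ labellings. A vertex $v$ appended at step $\ell_v$ has the vertex in position $\ell_v$ as its last parent. Its pairs with the first $\ell_v-1$ vertices, called its *free pairs*, can be filled arbitrarily. Under $P_w$, given the sequence, the free pairs are therefore edges independently with probability $\alpha$. A covered edge into $v$ can come only from its last parent.

*Binomial estimates.* Consider $M$ independent trials with success probability $\varepsilon$ bounded away from one, and let $1\le h\le M/2$. Stirling's formula gives the first two facts below, and they imply the third.

- **(B1)** Every total has probability at most $C/\sqrt{\varepsilon M}$.
- **(B2)** The total $h$ has probability at least $ch^{-1/2}\exp\{-C(h-\varepsilon M)^2/(\varepsilon M)\}$.
- **(B3)** Given the total $h$, an event depending on at most $M/2$ trials has at most $C$ times its probability under independent trials with success probability $h/M$.

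*Concentration.* Suppose that $\Lambda\to\infty$ and that, for each $\theta$ near zero,
$$\log(Z_\theta/Z_0)\le\Lambda\psi(\theta)+o(\Lambda),\tag{3}$$
where $\psi(0)=0$ and $\psi'(0)$ exists. Markov's inequality for $S^\theta$, with small $\theta$ of each sign, gives $(\log S)/\Lambda\to\psi'(0)$ in probability.

**Proof of Lemma 4:**

A *blocked DAG* is a DAG whose vertices are partitioned into cliques, called blocks. Edges within a block must point to the larger label, and the vertices of a block must have the same parents outside it. Its sign is $\prod_B(-1)^{|B|-1}$. We claim that the signs of the blocked DAGs in any one class sum to $1$.

Consecutive vertices of a block are joined by covered edges, so each block lies within a chain component. By Lemma 1, the sum factors over chain components. It is therefore enough to treat a UCCG, and we use induction on its number of vertices.

The block $B$ containing the root has no outside parents, so the DAG begins with $B$ in increasing order. Every nonempty clique can be placed first in this way, by maximum cardinality search (Tarjan and Yannakakis, 1984). Applying Lemma 1 to the vertices of $B$ in turn shows that the DAGs with this beginning form a product family. The family is closed under reversing covered edges disjoint from $B$, so every other block lies within a part. By induction, each part contributes a factor $1$.

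The signed sum is thus $\sum_B(-1)^{|B|-1}$, taken over all nonempty cliques. Fix any DAG in the class. The cliques with last vertex $v$ correspond to the subsets of $\mathrm{pa}(v)$, so their signs cancel unless $v$ is the root. This proves the claim.

Hence $Z_0(m,i)$ is the signed number of blocked DAGs with $m$ vertices and $i$ edges. Contracting the blocks leaves an acyclic graph, so for $m\ge1$ some block has no outgoing edge. Marking an arbitrary set of such blocks, with a factor $-1$ for each mark, therefore gives total zero.

Suppose that the marked blocks partition $s$ vertices and that $j$ vertices remain. The remainder is an arbitrary blocked DAG, and each marked block chooses any parent set in it. Consequently,
$$\sum_{j+s=m}\binom mj(-1)^s\Big(\sum_iZ_0(j,i)w^i\Big)\sum_\pi\prod_{B\in\pi}w^{\binom{|B|}2}(1+w^{|B|})^j=0.\tag{4}$$
Multiplying by $q^{\binom m2}/m!$ gives the lemma. ■

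**Proof of Theorem 5:**

We take $\alpha=n/N$ in this proof. All estimates are uniform on compact subsets of $(0,1)$.

*Step 1: counting DAGs.* By Lemma 3, when $i/\binom m2$ is near $\alpha$, the quantity $Z_1(m,i)w^iq^{\binom m2}\rho^m/m!$ equals the binomial probability of $i$ times
$$\exp\Big\{O\Big(1+\big|i-\alpha\tbinom m2\big|/m\Big)\Big\}.$$
The other values of $i$ contribute $O(e^{-cm^2})$, because a skeleton has at most $m!$ acyclic orientations. It follows that $a_m\asymp\rho^{-m}$, that every edge count on $m$ vertices has probability at most $C/(m+1)$, and that $P_w(n\text{ edges})\ge c/p$.

Fix a DAG on $L$ vertices with $i$ edges. In a uniform DAG with $p$ vertices and $n$ edges, the expected number of ancestral $L$-sets that induce it, after order-preserving relabelling, is
$$R_p(L,i)=\frac{\binom pL}{Z_1(p,n)}\sum_h\binom{L(p-L)}hZ_1(p-L,n-i-h).$$
We claim that
$$R_p(L,i)\le C(L+1)\frac{w^iq^{\binom L2}\rho^L}{L!},\qquad R_p(L,i)\sim\frac{w^iq^{\binom L2}\rho^L}{L!}\quad\text{for fixed }L,i.\tag{5}$$
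The bound follows from the preceding estimates and $p/(p-L+1)\le L+1$.

For the limit, apply Lemma 3 to each term. The binomial factors sum to
$$\binom{N-\binom L2}{n-i}\sim\binom Nnw^iq^{\binom L2}.$$
The density $(n-i-h)/\binom{p-L}2$ is always $\alpha+O(1/p)$. Under the hypergeometric weights on $h$, it is $\alpha+o(1/p)$ with probability tending to one. Replacing it by $\alpha$ inside $\chi$ and $\rho$ thus changes the sum by a factor $1+o(1)$. This proves (5).

*Step 2: the series.* By Lemmas 3 and 4,
$$\sum_m e_mz^m=H(z)\sum_ma_mz^m,\qquad H(z)=1-\sum_je_jz^j\big(F_j(z)-F(z)\big).$$
The difference $F_j-F$ keeps exactly the partitions in (4) that have a nonsingleton block. Hence
$$H(z)=\sum_{L,i}h_{L,i}\,w^iq^{\binom L2}z^L/L!$$
for integers $h_{L,i}$ independent of $w$. Comparing coefficients gives
$$Z_0(p,n)/Z_1(p,n)=\sum_{L,i}h_{L,i}R_p(L,i).$$

Let $\gamma=\alpha^2+q^2<1$. The numbers $q^{\binom s2}\prod_{B\in\pi}w^{\binom{|B|}2}$ are the probabilities of distinct graphs under independent edges, so they sum to at most one. Therefore $0\le\varphi_{j,s}-q^{\binom s2}\le\gamma^j$. Since $e_j\le a_j$,
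$$\sum_i|h_{L,i}|\frac{w^iq^{\binom L2}\rho^L}{L!}\le C\sum_{j+s=L}\gamma^j\frac{\rho^s}{s!}=O(\gamma^L).$$
By (5) and dominated convergence, $Z_0/Z_1\to H(\rho)$, which is the right side of (1). Differentiation in $\alpha$ multiplies each term by $O(L^2)$. Thus $H(\rho)$ is continuously differentiable and can be differentiated term by term.

*Step 3: positivity and the limit law.* Call $v$ *dominated* if $\mathrm{pa}(v)\subseteq\mathrm{pa}(u)\cup\{u\}$, where $u$ is its last parent. Every nonroot vertex of a chain component is dominated, because its parents in the component form a clique and its outside parents are shared. An ancestral set containing all dominated vertices therefore contains all nontrivial chain components. The DAG it induces has the same Size as the whole DAG.

Under $P_w$, given the queue sequence, $v$ is dominated with probability at most $(1-\alpha q)^{\ell_v-2}$. Also, $X_j$ is at most the number of ways to choose an ancestral $j$-set and one further vertex whose parents lie in it. Writing $X_0=s$, we obtain $E_wX_j\le a_ja_{p-j-1}/a_p\le C$.

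These expectation bounds survive conditioning on $n$ edges, up to a constant factor and a negligible error. Indeed, if all $Q_j\le p/4$, there are at least $p^2/9$ free pairs. By (B1), the probability of $n$ edges is then $O(1/p)$, even given the parents of any two vertices. If some $Q_j>p/4$, the DAG has an independent set of that size. This has probability at most $p!\,2^pq^{\binom{\lfloor p/4\rfloor}2}\le e^{-cp^2}$.

Let $V_h$ consist of the sources and the vertices with $\ell_v\le h$. In a uniform DAG with $n$ edges, $|V_h|$ is therefore tight. Moreover, $V_h$ contains all dominated vertices except with probability $O((1-\alpha q)^h)+o(1)$.

Consider a possible DAG on $V_h$, with $L$ vertices and $i$ edges. An ancestral copy of it is $V_h$ exactly when no outside vertex has all its parents among the first $h$ vertices of the copy. By inclusion–exclusion, the probability that $V_h$ induces this DAG is
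$$\sum_{s,d}(-1)^s\binom{L+s}s\binom{hs}dR_p(L+s,i+d).$$
This converges by (5) and dominated convergence.

Letting $h\to\infty$, we see that the Size of a uniform DAG converges in law to a finite variable $S^*$. Hence $H(\rho)=E(1/S^*)>0$. Reweighting by $1/\mathrm{Size}$ gives the limit law of $S$, and Lemma 3 gives the formula for $Z_0$. ■

**Proof of Theorem 6:**

In this proof, a prime denotes $d/d\log w$ at $w=1$. Put $u_j=e_j\rho^j$ and $\Phi_j=F_j(\rho)$. By (1), we must show that $\sum_j(u_j\Phi_j)'>0$.

At $w=1$ we have $\rho=1.4880785\ldots$. Define
$$t_s=\frac{\rho^s}{s!\,2^{\binom s2}},\qquad d_s=\frac12\binom s2+\beta s,\qquad m_s(\varepsilon)=\sum_\pi\varepsilon^{s-|\pi|},$$
with $\pi$ ranging over the partitions of $\{1,\dots,s\}$. Differentiating $F(\rho)=0$ gives $\sum_s(-1)^st_sd_s=0$, and so $\beta\approx0.31880$.

The derivative of $\alpha^m+q^m$ vanishes at $\alpha=1/2$. With $\varepsilon=2^{-j}$, we therefore have
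$$\frac{\varphi_{j,s}\rho^s}{s!}=t_sm_s(\varepsilon),\qquad\Big(\frac{\varphi_{j,s}\rho^s}{s!}\Big)'=t_s\Big[\binom s2\varepsilon m_{s-1}(\varepsilon)-d_sm_s(\varepsilon)\Big].\tag{6}$$
Sum these expressions with alternating signs. The constant terms cancel. Since $t_sm_s(1)\le\rho^s2^{-\binom s2}$, the terms with $s\ge8$ affect the remaining coefficients by less than $10^{-5}$ in total. The result is
$$\Phi_j/\varepsilon=0.3662-0.0478\varepsilon+0.0023\varepsilon^2,\qquad \Phi_j'/\varepsilon=0.1643-0.0694\varepsilon+0.0070\varepsilon^2,$$
each with error less than $5\cdot10^{-4}$. In particular, $0<\Phi_j<0.37\cdot2^{-j}$ and $\Phi_j'>0$.

Lemma 4 and (6) give the following values, to within $0.001$.

| $j$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|---|
| $u_j$ | 1 | 1.488 | 1.107 | 0.755 | 0.591 | 0.521 | 0.491 | 0.478 | 0.471 | 0.468 |
| $-u_j'$ | 0 | 0.474 | 0.706 | 0.619 | 0.514 | 0.454 | 0.424 | 0.409 | 0.402 | 0.399 |

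For $j=0,\dots,4$, the terms $(u_j\Phi_j)'$ are approximately $0.102$, $0.016$, $-0.022$, $-0.013$ and $-0.006$. Their sum exceeds $0.074$. The terms with $5\le j\le9$ sum to more than $-0.46\cdot0.37/16>-0.011$.

For the tail, let $K_i=\sum_{s\le i}(-1)^st_s$. Lemma 3 gives $\sum_{i\le j}K_i\,a_{j-i}\rho^{j-i}=1$. Here $K_0=1$, and the negative $K_i$ are $K_1\approx-0.4881$, $K_3\approx-0.0031,\dots$, with sum greater than $-1/2$. Induction gives $u_j\le a_j\rho^j\le2$.

The numbers $Z_0(j,i)$ are nonnegative, so $u_j'\ge-d_ju_j$. The terms with $j\ge10$ therefore sum to at least
$$-0.74\sum_{j\ge10}d_j2^{-j}=-0.74\,\frac{28+11\beta}{512}>-0.046.$$
The total exceeds $0.074-0.011-0.046>0$. ■

**Proof of Corollary 7:**

By Theorem 5, for $n=N/2+O(p)$ the number of classes is proportional to
$$(1+o(1))\binom Nn\exp\{4\beta p(n-N/2)/N\}.$$
This is asymptotically the stated normal density. The tails are controlled by $Z_0\le Z_1$ and the estimate at the start of Step 1 above. ■

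**Proof of Theorem 8:**

In a topological order, call a vertex *full* if all earlier vertices are its parents. A *run* is a maximal interval of full vertices. Reordering within runs preserves the class, so
$$\mathrm{Size}\ge\prod_{\text{runs }B}|B|!.\tag{7}$$
Equality holds under the following condition.

> (∗) The first two vertices are nonadjacent. Every later nonfull vertex is adjacent to its predecessor and to the whole run containing that predecessor, if there is one. It also misses a different set of earlier vertices than its predecessor does.

Indeed, under (∗) every covered edge lies within a run, however the runs are reordered. Lemma 2 then gives equality.

*Proof of (1) and (2):* In case (1), take $q=k/N$ and $\tau=\infty$. In case (2), take $q=\tau/p$. Put $\Lambda=1/q$ and $L=\min(p,\lceil\Lambda^{3/2}\rceil)$, and define
$$W_\theta=E_w[\mathrm{Size}^{\theta-1};\,n\text{ edges}].$$
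This is $Z_\theta$ times a factor independent of $\theta$.

*Step 1: gaps.* Index the vertices by queue position. Put $g_j=j-1-\ell_j$, where $\ell_j=0$ for a source. Then $g_1=0$ and $g_{j+1}\le g_j+1$. The probability of a sequence is proportional to
$$\frac{\alpha^{p-s}q^{\sum_j g_j}}{s!\prod_j X_j!}.$$
Setting a maximal interval of positive gaps to zero preserves admissibility and does not increase the factorials. For a specified interval of length $m$, all preimages together have at most $(q/\alpha^2)^m\le(2q)^m$ times the probability of the image.

Let $\mathcal Z$ be the event that the first $L$ gaps vanish. For $B\subseteq\{1,\dots,L\}$, it follows that
$$P_w(\{j\le L:g_j>0\}=B)\le(3q)^{|B|}P_w(\mathcal Z).\tag{8}$$
The factor $3$ allows for an interval extending beyond $L$. Summing over $B$ gives $P_w(\mathcal Z)\ge(1+3q)^{-L}=e^{-o(\Lambda)}$. Similarly, for $h\ge1$,
$$P_w(g_j\ge h)\le\sum_{m\ge h}m(2q)^m\le(4q)^h.\tag{9}$$
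This also holds conditionally on $\mathcal Z$.

If $p\ge10L$ and all gaps are below $p/8$, at least $N/2$ free pairs belong to vertices after position $L$. Given the gaps and the DAG on the first $L$ positions, (B1) then bounds the probability of $n$ edges by $e^{o(\Lambda)}/p$. Larger gaps have negligible probability by (9). If $p<10L$, the same bound is trivial.

*Step 2: an upper bound.* Put $y_j=\alpha^{\max(j-2,0)}$. By (8), a pattern of full and nonfull vertices on the first $L$ positions has probability at most
$$\prod_{\text{full}}y_j\prod_{\text{nonfull}}(1-y_j+3q).$$
For $\theta<1$ and $y=e^{-u}$, let $z=z_\theta(u)$ be the positive solution of
$$z(1-y)\sum_{i\ge0}(zy)^i\,i!^{\,\theta-1}=1.\tag{10}$$
Then $1\le z\le1/(1-y)$, so $\log z_\theta$ is integrable on $(0,\infty)$.

The terms of (10) define a law for a possibly empty run followed by one nonfull vertex. Give a pattern of length $m$ the weight $y^{\#\text{full}}(1-y)^{\#\text{nonfull}}\prod_B|B|!^{\theta-1}$. A renewal at time $m+1$ has probability at most one, so these weights sum to at most $z^{-m-1}/(1-y)$.

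Fix a small $\delta>0$. Divide the positions between $\delta\Lambda$ and $\min(L,\Lambda/\delta)$ into segments of length $m=\lfloor\sqrt\Lambda\rfloor$, leaving fewer than $m$ positions over. Within each segment, $y_j$ and $1-y_j+3q$ agree with constants $y$ and $1-y$ up to factors $1+o(1)$.

Cutting runs at segment boundaries only increases their weights. Each position outside the segments contributes at most $1+3q$. Using (7) and Step 1, and then letting $\delta\to0$, we obtain
$$W_\theta\le\frac1p\exp\Big\{-\Lambda\int_0^\tau\log z_\theta(u)\,du+o(\Lambda)\Big\}.\tag{11}$$

*Step 3: equality for $\theta=0$.* Here (10) gives $z_0y=\lambda$ and $z_0=\lambda+e^{-\lambda}$.

Require $g_2=1$, and require the other gaps up to position $L$ to vanish. This has probability $P_w(\mathcal Z)q/(2\alpha)$, and the later gaps have the same law as under $\mathcal Z$. By (9), we may also require $\sum_j g_j\le1+\sqrt q\,p$ and $g_j\le j/2$ for $j>L$, at the cost of a factor $1-o(1)$.

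Make position $3$ full. Make every position in $\{4,\dots,L\}$ outside the segments nonfull. Since $\log(1-e^{-u})$ is integrable, this costs $\exp\{-\varepsilon_\delta\Lambda-o(\Lambda)\}$, where $\varepsilon_\delta\to0$ with $\delta$.

In each segment, require exactly $h=\lceil m/(1+\lambda)\rceil$ nonfull positions, including the last. By the multinomial theorem and Stirling's formula, these patterns have total weight
$$y^{m-h}(1-y)^h\frac{h^{m-h}}{(m-h)!}\,e^{o(m)}=z_0^{-m}e^{o(m)}.$$

Fix such a pattern. For each nonfull $j\in\{4,\dots,L\}$, reveal the earliest position $i_j$ that it misses. These are independent truncated geometric variables, and each value has probability at most $q+1/(j-2)$.

Require $j$ to be adjacent to all of the run immediately before it. If its predecessor is nonfull, require $i_j\ne i_{j-1}$. Runs within segments have length at most $m$, so successive conditioning shows that all these requirements hold with probability at least
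$$\exp\{-O(\log L+qL+\delta^{-2})\}=e^{-O(\sqrt\Lambda)}.$$
They ensure (∗) on the first $L$ positions. By Bernstein's inequality, $\sum_j qi_j$ is within $p^{0.9}$ of its unconditioned mean except with probability $e^{-cp^{0.8}}$. As $p\ge c\Lambda$, we can require this as well.

There remain $M\ge cp^2$ unexamined free pairs. Given everything revealed, the expected number of missing edges is
$$\sum_{\substack{4\le j\le L\\ j\text{ nonfull}}}\frac{q(j-2)}{1-\alpha^{j-2}}+\sum_{j>L}qj+o(p).$$
In case (1), this is $qN+o(p)=k+o(p)$. In case (2), it is $\Lambda I_3(\tau)+O(\delta p)=k+O(\delta p)$. By (B2), exactly $k$ edges are missing with probability at least $p^{-1}\exp\{-O(\delta^2\Lambda)-o(\Lambda)\}$.

Suppose that $L<p$, which occurs only in case (1). For an edge into $j>L$ to be covered, the free pairs of $j$ must follow one pattern determined by its last parent. By (B3), the conditional probability that this happens for some $j$ is at most $C\sum_{j>L}e^{-qj/3}=o(1)$. These last parents lie outside the runs chosen above, so reordering those runs creates no further covered edges.

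Thus Size equals the product of the factorials of those runs with conditional probability $1-o(1)$. Summing over the patterns and letting $\delta\to0$ gives equality in (11) for $\theta=0$.

*Step 4: conclusion.* The left side of (10) is convex in $(\theta,\log z)$ and increasing in $z$. Hence $-\log z_\theta$ is convex in $\theta$. Its derivative at zero is $E\log(\mathrm{Po}(\lambda)!)/(1+\lambda)$. Convexity and integrability justify differentiation under the integral, so (3) gives $\log S\sim\Lambda I_2(\tau)$.

It remains to estimate $W_1$, since $\bar S=W_1/W_0$. In case (1), (9), (B1) and (B2) give $W_1=e^{o(\Lambda)}/p$.

In case (2), count ordered DAGs, and note that the order is unique when consecutive vertices are adjacent. This gives
$$p!\binom{N-p+1}k\le Z_1\le p!\binom Nk,\qquad \alpha^{p-1}\le a_p\le1.$$
Therefore $\log W_1=-p\{r\log(2r/\tau)-r+\tau/2\}+o(p)$. Both formulas for $\bar S$ follow.

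*Proof of (3):* Any topological order has at least $p-k$ full vertices, lying in at most $k+1$ runs. By (7) and the multinomial theorem, every class has size at least $(p-k)!/(k+1)^{p-k}$. This is the required lower bound. For $k\le2$, the upper bound $p!$ matches it.

For $k\ge3$, place the nonfull vertices at positions $2+\lfloor i(p-2)/k\rfloor$, where $0\le i<k$. Let position $2$ miss position $1$. Let each later nonfull vertex miss one vertex at or before the previous nonfull position. There are at least $(k-2)!\,(p/2k)^{k-2}\ge(cp)^{k-2}$ choices.

Condition (∗) holds, all runs have length at most $2p/k$, and each DAG arises from at most two orders. Hence
$$Z_0\ge\tfrac12\,p!\,(cp)^{k-2}(2p/k)^{-p}.$$
Since $Z_1\le p!\,(eN/k)^k$, we obtain $\log\bar S\le(1+o(1))p\log(p/k)$. Markov's inequality gives the same upper bound for $\log S$. ■

The proof of Theorem 9 needs an estimate for a random walk. Let $\alpha\to0$, and put $\Lambda=1/\alpha$, $b=\log(1+w)$ and $\eta=\Lambda^{-1/2}\log\Lambda$. For a walk $Q$ starting at $h$ with independent increments $\mathrm{Po}(1)-1$, define
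$$G(m,h)=E\Big[e^{-b\sum_{i=1}^mQ_i};\ Q\text{ first hits zero at time }m\Big],\qquad G_m=G(m,1).$$

**Lemma 10** *Uniformly in $m'>m\ge0$ and $h\ge0$,*
$$G_{m'}\ge e^{-C(\log\Lambda+\eta m')},\qquad G(m,h)\le G_{m'}\,e^{C\Lambda^{3/4}+C\eta(m'-m)}.$$

**Proof** Take a path counted by $G_m$, replace its last step by a level step, and append a path counted by $G_{m'}$. This gives $G_{m+m'}\ge e^{-b}G_mG_{m'}$.

For $1\le m\le\sqrt\Lambda$, the hitting probability is $e^{-m}m^{m-1}/m!\ge cm^{-3/2}$, and $b\sum_i Q_i=O(1)$. Concatenating such pieces proves the first bound. It also gives the second bound when $m=0$.

For $m\ge1$, stop the walk at the first time $t$ when $Q_t\le h_0=\lceil\Lambda^{2/3}\rceil$. The weight accumulated so far is at most $e^{-bh_0(t-1)}$. A walk from height one can jump to $Q_t$ in one step, so
$$G(m-t,Q_t)\le e^{1+bh_0}h_0!\,G_{m-t+1}.$$
Concatenation and the first bound give $G_{m-t+1}\le G_{m'}e^{C\log\Lambda+C\eta(m'-m+t)}$. Since $bh_0\ge C\eta$, the accumulated weight absorbs the dependence on $t$. ∎

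**Proof of Theorem 9:**

*Proof of (1) and (2):* In a DAG, let $V_0$ be the largest ancestral set in which every vertex has at most one parent. It induces a rooted forest. Forgetting the directions within this forest gives a *template*.

The templates are precisely the acyclic structures consisting of an undirected forest and further vertices with nonempty parent sets, where no parent set is a single forest vertex. All rootings of a template are equivalent, so $\mathrm{Size}\ge\prod_T|T|$, with the product over its trees. Therefore
$$Z_\theta\le Y_\theta:=\sum_{\text{templates with }n\text{ edges}}\ \prod_T|T|^\theta\qquad(\theta\le1),$$
with equality for $\theta=1$.

Call a vertex outside the forest *bad* if it receives a covered edge under some rooting. By Lemma 2, the rootings of a template without bad vertices form an entire class. Thus $Z_0$ is at least the number of such templates.

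*Step 1: an exact change of measure.* Take $\theta\in\{0,1\}$. In case (1), put $\alpha=(n-p)/N$ and $\tau=\infty$. In case (2), put $\tau=\tau_\theta$ and $\alpha=\tau/p$. Let $x=\min(\tau,x_\theta)$.

If $\tau\le x_\theta$, let $J=p$ and take $\xi$ from (2). Otherwise let $J=\lfloor x_\theta/b\rfloor$ and $\xi=e^{-bJ}$, which converges to the solution of (2). That solution satisfies $\xi<x$ and $\xi e^x\le1$. For $\theta=0$, this follows by evaluating the quadratic in (2) at $x$ and at $e^{-x}$. In particular, $\xi<2/3$.

Use the queue order with the $s$ forest vertices listed first. The possible parent sets of a vertex appended at step $j$ have total weight $w[(1+w)^{j-1}-\mathbf 1_{j\le s}]$. Put
$$U_\theta=\sum_{m\ge1}\frac{m^{m-2+\theta}}{m!}(\xi e^{-\xi})^m,\qquad \kappa_j=\max(j-1-J,0).$$
The tree-function identities give $U_0=\xi-\xi^2/2$, $U_1=\xi$ and $U_2=\xi/(1-\xi)$.

Generate a random structure as follows.

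1. The numbers of $m$-vertex trees are independent Poisson variables, with means equal to the terms of $U_\theta/w$. Given these numbers, choose a uniform labelled forest.
2. Given the forest, let $X_1,\dots,X_p$ be independent Poisson variables with means $\nu_j=\xi[(1+w)^{j-1}-\mathbf 1_{j\le s}]e^{-b\kappa_j}$.
3. Fill the free pairs independently with probability $\alpha$, conditioning each vertex with $\ell_v\le s$ to have at least one.

The weight of an appended vertex is $(w/\xi)\nu_je^{b\kappa_j}$. For an admissible sequence, summation by parts gives
$$\sum_jX_j\kappa_j=\binom{p-J}2-\sum_{i>J}Q_i.$$
Comparing weights with probabilities, and using Cayley's formula for the trees, we get
$$Y_\theta=K_\theta\,E[e^{-\Delta};\ \text{admissible},\ n\text{ edges}],\tag{12}$$
where
$$K_\theta=w^{-n}p!\Big(\frac w\xi\Big)^p\exp\Big\{b\binom{p-J}2+p-J+\frac{\xi(e^{bJ}-1)+U_\theta}w\Big\},$$
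$$\Delta=b\sum_{i>J}Q_i-\xi\sum_{j\le s}(1-e^{-b\kappa_j}).$$
With $\alpha$, $J$ and $\xi$ held fixed, (12) is valid for every real $\theta$.

*Step 2: an upper bound.* Let $J'=\max(J,s)$. Since $Q_i\ge s-i$,
$$\sum_{J<i\le J'}Q_i\ge\binom{J'-J}2=\sum_{j\le s}\kappa_j.$$
Hence
$$\Delta\ge\frac b3\sum_{J<i\le J'}Q_i+b\sum_{i>J'}Q_i.$$
After time $J'$, the means $\nu_j$ equal one. Conditional on the process up to $J'$, Lemma 10 therefore bounds $E[e^{-\Delta};\text{admissible}]$ by
$$G_p\exp\Big\{C\Lambda^{3/4}+C\eta J'-\frac b3\binom{J'-J}2\Big\}\le G_pe^{o(\Lambda)}.$$

Requiring $n$ edges supplies a further factor $e^{o(\Lambda)}/p$. This is trivial if $p<\Lambda^3$, so suppose that $p\ge\Lambda^3$. If all $Q_i\le p/4$, there are at least $p^2/9$ unconditioned free pairs, and (B1) applies. Otherwise $\Delta\ge cbp^2$, and the contribution is at most $G_p/p$. Thus
$$Y_\theta\le K_\theta G_pe^{o(\Lambda)}/p.\tag{13}$$

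*Step 3: a lower bound for $\theta\in\{0,1\}$.* Let $\sigma=U_{\theta+1}$. By Chebyshev's inequality, the forest has $(U_\theta+o(1))\Lambda$ trees and $(\sigma+o(1))\Lambda$ vertices with high probability. Equation (2) gives $\sigma<x$; for $\theta=1$, this is the inequality $(1+x)e^{-x}<1$.

The law of large numbers gives, uniformly for $u\in[0,x]$,
$$\frac{Q_{\lfloor u\Lambda\rfloor}}\Lambda\to\sigma+\xi(e^u-1)-\xi\min(u,\sigma)-u.$$
The limit is positive on $[0,\sigma]$. On $[\sigma,x]$ it equals $\xi e^u-u-(1-\theta)\xi^2$. It decreases there with slope greater than $-1$, and it vanishes at $x$.

There is consequently a time $J_1=J-o(\Lambda)$ such that, with high probability, the queue stays positive until $J_1$ and $Q_{J_1}\le J-J_1$. Force it to descend to one and remain there until time $J$. If $J=p$, let the final step go to zero instead. Each forced step has probability bounded below, so the total cost is $e^{-o(\Lambda)}$.

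Call $v$ *early* if $\ell_v\le s$, and *late* otherwise. An early vertex is bad only if its parent set is an edge of the forest. The number of such vertices is Poisson with mean at most $\xi ws=O(1)$. We can therefore exclude them at a constant cost while keeping the high-probability events above.

If $J<p$, the rest of the path contributes $G_{p-J}$. By Lemma 10,
$$G_p\le\max_hG(p-J-1,h)\le G_{p-J}e^{o(\Lambda)}.$$
At least half of this contribution comes from paths satisfying
$$b\sum_{i>J}Q_i=o(p),\qquad Q_{J+i}\le i+\Lambda\quad\text{for all }i.\tag{14}$$
For the first condition, the relative weight of the paths with $b\sum_{i>J} Q_i>t$ is at most $e^{-t}/G_{p-J}$, and $-\log G_{p-J}=o(p)$. For the second, Poisson tail bounds and Lemma 10 bound the relative weight of failure by
$$\sum_{i\ge1}e^{-c(i+\Lambda)+C\Lambda^{3/4}+C\eta i}=o(1).$$

Now condition on the forest, the queue sequence and the parents of the early vertices. The late vertices have $M\ge cp^2$ independent free pairs. The edges outside free pairs number $p$ minus the number of trees. By the law of large numbers and (14), the expected total number of edges is
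$$p-\Lambda U_\theta+\Lambda\int_0^x\xi ue^u\,du+\alpha N-\frac{\Lambda x^2}2+o(p).$$
The integral accounts for the free pairs of vertices appended by time $J$, and the next two terms account for the rest. The total is $p+\alpha N+o(p)$ in case (1), and $pr_\theta(\tau)+o(p)$ in case (2). In both cases it is $n+o(p)$. By (B2), exactly $n$ edges occur with probability at least $e^{-o(\Lambda)}/p$.

Condition on this event. The late free pairs then have density $\alpha'\sim\alpha$. Let $d_v$ be the number of filled free pairs of a late vertex, and put
$$\zeta_v=\mathbf 1_{d_v\ge1}\binom{\ell_v-1}{d_v}^{-1}.$$
For $v$ to be bad, its other parents must be exactly the parents of its last parent, which form a nonempty set. Given all the $d_v$ and the earlier parent sets, this has probability at most $\zeta_v$.

By (B3), $E\zeta_v=O(\alpha(1-\alpha')^{\ell_v})$. By (14), at most $2j+O(\Lambda)$ vertices have $\ell_v\le j$. Hence $E\sum_v\zeta_v=O(1)$. Also, the probability that some $\zeta_v$ equals one is at most $C\sum_v(\alpha')^{\ell_v-1}=o(1)$, because $\ell_v>s$. Every other value of $\zeta_v$ is at most $1/2$.

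The probability of no bad late vertex is therefore at least $E\prod_v(1-\zeta_v)\ge c$. Together with (13), this proves
$$Z_\theta=K_\theta G_pe^{o(\Lambda)}/p\qquad(\theta=0,1).\tag{15}$$

*Step 4: conclusion.* In case (2), $G_p=e^{-o(p)}$. Substituting (2) into $K_\theta$ gives the stated formula for $Z_\theta$.

In case (1), both values of $\theta$ use the same $w$, so $G_p$ cancels in $Z_1/Z_0$. Using $\xi=e^{-bJ}$, we find
$$\log K_\theta=\log(p!\,w^{p-n})+bN+p+\tfrac12(1-x_\theta+x_\theta^2)\Lambda+o(\Lambda).$$
Subtraction gives $\log\bar S\sim\frac12x_0(1-x_0)\Lambda$.

Finally, keep the parameters chosen for $\theta=0$ and vary $\theta$ in (13). With (15), this gives (3) for $\psi(\theta)=U_\theta-U_0$. Since $\psi'(0)=\mu(\xi)$, the statements about $S$ follow.

*Proof of (3):* Reveal the edges of a uniform graph with $n$ edges one at a time. Each edge meets an earlier edge with conditional probability $O(n/p)$. If at least $\varepsilon n$ edges are not isolated, then at least $\varepsilon n/4$ edges meet an earlier one. This has probability at most
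$$2^n(Cn/p)^{\varepsilon n/4}=o(2^{-n}).$$
Each skeleton carries between $1$ and $2^n$ classes. A uniform class therefore has at least $(1-\varepsilon)n$ isolated edges with high probability. Its size is then at least $2^{(1-\varepsilon)n}$, while every class has size at most $2^n$. Letting $\varepsilon\to0$ proves both statements. ■
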